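\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\setlist[enumerate]{label=\alph*.}

\begin{document}

\title{Exact tail and heavy-traffic asymptotics of the delay-minimizing allocation in an infinite server queueing system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite capacity is divided among infinitely many exponential servers. Customers arrive by a renewal process, and each takes the fastest idle server. Hassin and Ravner derived geometric service rates for an approximate delay-minimization problem in which the blocking probabilities are held fixed. We treat the original problem. For every inter-arrival distribution and every load $\rho<1$, an optimal allocation exists and has finite expected delay. Its rates are asymptotic to a constant times $\ell^{n/2}$, with exponentially small relative error, where $\ell$ is the limiting ratio of its blocking probabilities. If the inter-arrival time has a finite coefficient of variation $c_a$, the minimal mean number of customers is asymptotic to $\frac{1+c_a^2}{2(1-\rho)}\log^2\frac1{1-\rho}$ as $\rho\uparrow1$, and a geometric allocation attains this. Under a finite third moment we also find the next term, and show that the geometric allocation with ratio $\sqrt\rho$ has infinite expected delay when $\rho$ is close to one.
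\end{abstract}

\section{Introduction}

We study how to divide a service capacity $\mu$ into rates $\mu_1\geq\mu_2\geq\cdots$ when each customer is sent to the fastest idle server and stays there. The objective is the expected delay $\E S$, which here is the expected service time. Fast servers help most customers, but they are often idle, and their idle capacity is of no use to the customers who overflowed to slow servers.

The problem was introduced by Hassin and Ravner \cite{HR}. Let $p_n$ be the probability that an arrival finds the first $n$ servers busy. They replace $p_n$ by $\ell^n$, with $\ell$ independent of the allocation, and prove that the resulting program is solved by a geometric sequence with ratio $\sqrt\ell$ \cite[Proposition 6]{HR}. In the actual system the blocking probabilities depend on the rates, and the passage to that system is supported in \cite{HR} by approximation arguments and computations. It is left open there whether a finite expected delay is attainable at every load $\rho<1$, and how the optimum behaves in heavy traffic. We know of no later work on these questions.

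Our first main result concerns the actual optimizer. For every renewal input and every $\rho<1$ the minimal delay is finite and attained, and every optimal allocation satisfies
\[
\mu_n=M\ell^{n/2}\big(1+O(n\ell^{n/4})\big),\qquad
p_n=P\ell^{n}\big(1+O(n^2\ell^{n/2})\big)
\]
for some $M,P>0$ and $\ell\in(0,1)$ (Theorem \ref{thm:tail}). Finiteness proves the conjecture in \cite[Remark 2]{HR}. We also show that finite delay is not equivalent to $\ell<1$, which disproves the first conjecture in \cite[Remark 1]{HR}.

Our second main result gives the optimal value in heavy traffic. Take the arrival rate to be one and $\mu=1+\eps$, and let $\sigma=(1+c_a^2)/2$, where $c_a$ is the coefficient of variation of the inter-arrival time. If that time has a finite third moment, then
\[
\min\E S=\frac{\sigma}{\eps}\Big(\log\frac1\eps+\log\log\frac1\eps+O(1)\Big)^2,\qquad\eps\downarrow0,
\]
and a geometric allocation has the same expansion. For the leading term a finite variance suffices (Theorem \ref{thm:heavy}). Under the third moment assumption we further show that $1-\ell$ is of order $\eps/\log(1/\eps)$ at the optimum. The geometric rule with ratio $\sqrt\rho$, proposed in \cite{HR} for Poisson arrivals on numerical grounds, therefore decays too quickly in heavy traffic. In fact its expected delay becomes infinite.

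The analysis starts from the overflow recursion of Palm and Tak\'acs \cite{T}, in the form for heterogeneous servers given in \cite{TN,Y}. The advantage of placing faster servers first was established for loss systems in \cite{NE,Y} and is used for delays in \cite{HR}. Square-root allocation for fixed traffic weights is classical \cite{K}. For ranked \emph{identical} servers, heavy-traffic estimates are given in \cite{N,EGP}, and the expansion \cite[(2.1)]{EGP} is a counterpart of our estimates of idle capacity. To these ideas we add two tools. The first is a bound on overflow transforms that remains valid when the tail of an allocation is replaced. The second is a potential function, built from the first two moments of the overflow times, which bounds the delay of every allocation from below.

\paragraph{Paper outline:}
Section \ref{sec:model} gives the model and some comparison properties. Section \ref{sec:stability} relates finite delay to the decay of the blocking probabilities. Section \ref{sec:geometric} locates the stability threshold of geometric allocations. The tail of the optimal allocation is found in Section \ref{sec:opt}, and heavy traffic is treated in Section \ref{sec:heavy}. Section \ref{sec:discussion} lists what remains open.

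\section{Model}\label{sec:model}

Inter-arrival times are independent copies of $T_0>0$, and time is scaled so that $\E T_0=1$. The capacity is $\mu=1+\eps>1$ and the load is $\rho=1/\mu$. An \emph{allocation} is a positive non-increasing sequence $\{\mu_n\}$ with sum $\mu$. In proofs we also use arbitrary positive sequences with sum at most $\mu$, in which case customers take the idle server of lowest index.

The arrivals that find servers $1,\dots,n$ busy form a renewal process. Let $T_n$ be its inter-arrival time and $L_n(s)=\E e^{-sT_n}$. We use the following known formulas (\cite{T,TN,Y}; see \cite[Section 2]{HR}):
\begin{equation}\label{eq:L}
L_n(s)=\frac{L_{n-1}(s+\mu_n)}{1-L_{n-1}(s)+L_{n-1}(s+\mu_n)},\qquad
p_n=\prod_{k=1}^n\ell_k,\qquad \E T_n=\frac1{p_n},
\end{equation}
where $\ell_n:=L_{n-1}(\mu_n)$ and $p_0=1$. An arrival joins server $n$ with probability $q_n:=p_{n-1}-p_n$. Put
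\[
b_n:=\frac{q_n}{\mu_n},\qquad r_n:=\sum_{k>n}\mu_k,\qquad \E S=\sum_{n\geq1}b_n,
\]
and let $V$ be the infimum of $\E S$ over all allocations. By Little's law $b_n$ is the utilization of server $n$, and $\E S$ is also the mean number of customers. Since $1-e^{-x}<x$ for $x>0$, we have $b_n<1$. As in \cite{HR}, a sequence is \emph{feasible} if $p_n<r_n$ for all $n$. Because $q_n<\mu_n$, this is equivalent to $p_n\to0$.

It is convenient to work with $U_n:=1/(1-L_n)=\sum_{j\geq0}L_n^j$. This function is decreasing and convex, and $sU_n(s)$ is increasing, with limit $p_n$ at $s=0$. By \eqref{eq:L},
\begin{equation}\label{eq:U}
U_n(s)=1+\theta U_{n-1}(s)=\theta U_{n-1}(s)+(1-\theta)U_{n-1}(s+\mu_n),
\end{equation}
where $\theta=L_{n-1}(s+\mu_n)\leq\ell_n$. In particular $U_n\leq U_{n-1}$.

Part a of the next lemma is in \cite{HR}, and part d is a version of the interchange arguments of \cite{NE,Y,HR}. We prove them in the form needed here.

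\begin{lemma}\label{lem:basic}
The following hold for positive sequences with sum at most $\mu$.
\begin{enumerate}
\item $\ell_n\geq L_0(\mu)$ for all $n$.
\item If $\E S<\infty$ then $p_n\to0$. If $\mu_{m+1}\geq\mu_{m+2}\geq\cdots$, then
\begin{equation}\label{eq:parts}
\sum_{k>m}b_k=\frac{p_m}{\mu_{m+1}}+\sum_{k>m}p_k\Big(\frac1{\mu_{k+1}}-\frac1{\mu_k}\Big).
\end{equation}
\item For a non-increasing sequence, $\E S$ does not increase when $\mu_1$ is increased, or when $L_0$ is replaced by a pointwise smaller transform (of any mean).
\item If a sequence is eventually non-increasing, sorting it into non-increasing order does not increase $\E S$.
\end{enumerate}
\end{lemma}

\begin{proof}
a. Iterate $L_n(s)\geq L_{n-1}(s+\mu_n)$.

b. If $p_n\to p>0$, then $b_n\geq p(1-L_0(\mu_n))/\mu_n\to p$, so $\E S$ and both sides of \eqref{eq:parts} are infinite. If $p_n\to0$, then $p_k=\sum_{j>k}q_j$, and \eqref{eq:parts} follows by changing the order of a non-negative double sum.

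c. By the first equality in \eqref{eq:U}, a pointwise decrease of $L_m$ decreases all later $L_k$ and $\ell_k$. Increasing $\mu_1$ decreases $b_1$, $p_1$ and $L_1$. Now use \eqref{eq:parts} with $m=1$ or $m=0$.

d. Suppose the rates beyond server $n$ are non-increasing and $y:=\mu_n<x:=\mu_{n+1}$. Since the rates tend to zero, finitely many exchanges of such pairs sort the sequence, so it suffices to treat one. Write $L=L_{n-1}$. Convexity gives
\begin{equation}\label{eq:convex}
L(s+x)+L(s+y)\leq L(s)+L(s+x+y),\qquad s\geq0.
\end{equation}
With the faster server first,
\[
U_{n+1}(s)=1+\frac{L(s+x+y)}{1-L(s)}\cdot\frac{1-L(s)+L(s+x)}{1-L(s+y)+L(s+x+y)}.
\]
The same expression with $x$ and $y$ interchanged exceeds this one by a positive multiple of
\[
\big(L(s+y)-L(s+x)\big)\big(L(s)+L(s+x+y)-L(s+x)-L(s+y)\big)\geq0.
\]
So putting $x$ first does not increase $U_k$, nor $p_k=\lim_{s\downarrow0}sU_k(s)$, for $k\geq n+1$. Let $q$ be the probability of joining the slower of the two servers. The exchange multiplies $q$ by $L(x)/(1-L(y)+L(x+y))$, which is at most one by \eqref{eq:convex}. For either order, \eqref{eq:parts} gives
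\[
\sum_{k\geq n}b_k=\frac{p_{n-1}}x+q\Big(\frac1y-\frac1x\Big)+p_{n+1}\Big(\frac1{\mu_{n+2}}-\frac1x\Big)+\sum_{k\geq n+2}p_k\Big(\frac1{\mu_{k+1}}-\frac1{\mu_k}\Big).
\]
All coefficients are non-negative, and the claim follows.
\end{proof}

\section{System stability}\label{sec:stability}

The next lemma carries a bound on one overflow stream to all later ones, whatever rates are used further on.

\begin{lemma}\label{lem:prop}
Suppose $U_m(s)\leq a+cp_m/s$ for $0<s\leq\mu$, where $a\geq0$ and $c>0$. Put $a_m=a$ and $a_n=1+\ell_na_{n-1}$ for $n>m$.
\begin{enumerate}
\item For $n>m$ we have $U_n(s)\leq a_n+cp_n/s$ on $(0,\mu]$, and $a_n\leq a_{n-1}+cb_n$.
\item If the rates beyond $m$ are non-increasing, then $1/(1-\ell_n)\leq a+c\sum_{k>m}b_k$ for all $n>m$.
\item Let $\mu_{m+j}=r_m(1-\beta)\beta^{j-1}$ for $j\geq1$, where $0<\beta<1$. Then
\[
a+c\,\frac{p_m}{r_m}\,\frac{1+\beta}{1-\beta}\leq\frac1{1-\beta^2}
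\quad\Longrightarrow\quad
\sum_{k>m}b_k\leq\frac{p_m}{r_m}\,\frac{1+\beta}{1-\beta}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
a. The first bound follows by induction from $U_n\leq1+\ell_nU_{n-1}$. The second follows from
\[
1=(1-\ell_n)U_{n-1}(\mu_n)\leq(1-\ell_n)a_{n-1}+cb_n.
\]

b. By part a, $1/(1-\ell_n)=U_{n-1}(\mu_n)\leq a+cJ_n$, where
\[
J_n:=\sum_{m<k<n}b_k+\frac{p_{n-1}}{\mu_n}=\frac{p_m}{\mu_{m+1}}+\sum_{m<k<n}p_k\Big(\frac1{\mu_{k+1}}-\frac1{\mu_k}\Big).
\]
By \eqref{eq:parts}, $J_n$ increases to $\sum_{k>m}b_k$.

c. If $\ell_k\leq\beta^2$ for $m<k<n$, then
\[
J_n\leq\frac{p_m}{r_m(1-\beta)}\Big(1+(1-\beta)\sum_{j\geq1}\beta^j\Big)=\frac{p_m}{r_m}\,\frac{1+\beta}{1-\beta},
\]
and the hypothesis gives $\ell_n\leq\beta^2$. By induction this bound on $J_n$ holds for every $n$.
\end{proof}

The lemma always applies with $m=0$, $a=0$ and $c=c_0:=\mu U_0(\mu)$. Thus, with $A_0=0$ and $A_n=1+\ell_nA_{n-1}$,
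\begin{equation}\label{eq:A}
U_n(s)\leq A_n+\frac{c_0p_n}s\quad(0<s\leq\mu),\qquad A_n\leq A_{n-1}+c_0b_n.
\end{equation}
That finite delay requires $\lim\ell_n<1$ is stated in \cite[Proposition 5b]{HR}. We need the following more detailed statement.

\begin{proposition}\label{prop:limit}
Suppose $\E S<\infty$.
\begin{enumerate}
\item $A_n$ has a finite limit $A$, $\ell_n\to\ell:=1-1/A\in(0,1)$, and $p_n/\mu_{n+1}\to0$.
\item If $1-L_m(zr_m)\leq z$ for some $m\geq0$ and $z\in(0,1)$, then $1-\ell\leq z$.
\end{enumerate}
\end{proposition}

\begin{proof}
a. The sequence $A_n-c_0\sum_{k\leq n}b_k$ is non-increasing and bounded below, so $A_n\to A\in[1,\infty)$. Hence $\ell_n=(A_n-1)/A_{n-1}\to1-1/A$, which is positive by Lemma \ref{lem:basic}a. Finally, $p_{n-1}/\mu_n=b_n/(1-\ell_n)\to0$.

b. Suppose $U_{n-1}(zr_{n-1})\geq1/z$, and let $f=1-L_{n-1}$. By concavity,
\[
(1-z)f(zr_n)+zf(zr_n+\mu_n)\leq f(zr_{n-1})\leq z,
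\]
which by \eqref{eq:U} says that $U_n(zr_n)\geq1/z$. So for all $n\geq m$ we have $1/z\leq A_n+c_0p_n/(zr_n)$, and the right side tends to $A$.
\end{proof}

The converse of part a fails. Since allocations with finite delay exist (Theorem \ref{thm:geo}c), the next result disproves the equivalence conjectured in \cite[Remark 1]{HR}. It is not used later.

\begin{proposition}
Any allocation with finite delay can be changed beyond some server into a feasible non-increasing sequence, with sum at most $\mu$, for which $\ell_n$ has a limit in $(0,1)$ and $\E S=\infty$.
\end{proposition}

\begin{proof}
Let $A$ be the limit for the given allocation and put $\gamma=1/(A+3)$. Choose an integer $J\geq c_0$ with $(1-\gamma)^J\leq1/8$ and $\sum_{j\geq J}c_0/(\gamma^3j^2)\leq1$. Then choose $n_J\geq1$ with $A_{n_J}\leq A+1$ and $2J^2p_{n_J}\leq\mu_{n_J+1}$. For $j=J,J+1,\dots$ in turn, put $n_{j+1}=n_j+j$ and give the block of servers $n_j+1,\dots,n_{j+1}$ the common rate $\nu_j=jp_{n_j}$, computed in the new system.

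Write $n=n_j$, and assume inductively that $A_n\leq A+2$ and $j\nu_j\leq\mu$. For $k$ in the block,
\[
1/(1-\ell_k)\leq U_n(\nu_j)\leq A_n+c_0/j\leq1/\gamma.
\]
Hence $p_{n_{j+1}}\leq p_{n_j}/8$ and $(j+1)\nu_{j+1}\leq j\nu_j/2$. Also, \eqref{eq:U} gives $U_k(s)\leq(1-\gamma)U_{k-1}(s)+\gamma U_{k-1}(s+\nu_j)$. If $1\leq i\leq j$ and $B$ is binomial with parameters $i-1$ and $\gamma$, then $\E[1/(1+B)]\leq1/(\gamma i)$, and so
\[
\frac1{1-\ell_{n+i}}\leq\E\,U_n\big((1+B)\nu_j\big)\leq A_n+\frac{c_0}{\gamma ji}.
\]
Now $A_k$ is the average of $A_{k-1}$ and $1/(1-\ell_k)$ with weights $\ell_k$ and $1-\ell_k$. Using $j/i\leq j-i+1$, we get
\[
A_{n_{j+1}}-A_{n_j}\leq\sum_{i=1}^j(1-\gamma)^{j-i}\frac{c_0}{\gamma ji}\leq\frac{c_0}{\gamma^3j^2}.
\]
This completes the induction and shows that $A_{n_j}$ converges. The new sequence is non-increasing, its sum is at most $\mu$, and $p_n\to0$.

Block $j$ contributes between $7/(8j)$ and $1/j$ to $\E S$, so $\E S=\infty$. By \eqref{eq:A}, $A_{n_{j+1}}-c_0/j\leq A_k\leq A_{n_j}+c_0/j$ within the block. Hence $A_k$ converges, and $\ell_k$ converges to a limit in $[L_0(\mu),1-\gamma]$.
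\end{proof}

\section{Geometric service-rate sequences}\label{sec:geometric}

The \emph{geometric allocation with parameter} $\alpha\in(0,1)$ is $\mu_n=\mu\alpha(1-\alpha)^{n-1}$. To decide when it is stable we follow the use of the spare capacity. For any allocation define
\[
\Delta_n:=\mu_n(1-b_n),\qquad e_n:=r_n-p_n.
\]
Thus $\Delta_n$ is the mean idle capacity of server $n$, and $e_0=\eps$, $e_n=e_{n-1}-\Delta_n$. For a feasible allocation, $e_n=\sum_{k>n}\Delta_k$. Further, let
\[
\sigma:=\tfrac12\E T_0^2\geq\tfrac12,\qquad v_n:=\tfrac12p_n^3\,\E T_n^2,\qquad g_n(s):=1-\frac{p_n(1-L_n(s))}s.
\]
The function $g_n$ is increasing, and $1-b_n=g_{n-1}(\mu_n)$.

The next lemma bounds the moments of $T_n$ in terms of $p_n$ alone. The bound on $U_n$ uses a transform version of Lorden's renewal inequality \cite{Lo}.

\begin{lemma}\label{lem:mom}
Suppose $\E T_0^2<\infty$.
\begin{enumerate}
\item $\sigma=v_0\geq v_1\geq\cdots$. For $s>0$, $g_n(s)\leq\sigma s/p_n^2$ and $U_n(s)\leq2\sigma/p_n+p_n/s$.
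\end{enumerate}
If also $\E T_0^3<\infty$, there are $x_0,C_1>0$, depending only on the law of $T_0$, such that:
\begin{enumerate}[start=2]
\item If $v_n\geq\sigma/2$ and $x=s/p_n^2$, then
\[
g_n(s)\geq v_nx\Big(1-\frac x{2x_0}\Big)\quad\text{and}\quad g_n(s)\geq\frac\sigma4\min\{x,x_0\}.
\]
\item If $v_{n-1}\geq\sigma/2$, then $v_{n-1}-v_n\leq C_1\Delta_n/p_{n-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $T=T_{n-1}$, $p=p_{n-1}$, $f=1-e^{-\mu_nT}$ and $d=\E f=1-\ell_n$. Let $m_k=\E T^k$ and $m_k'=\E T_n^k$. By \eqref{eq:L}, $T_n$ has the law of $T+IT_n'$, where $I$ is Bernoulli with mean $f$ given $T$, and $T_n'$ is an independent copy of $T_n$. Iteration stops after a geometric number of steps, so $m_k'$ is finite whenever $m_k$ is. Expanding powers gives $\ell_nm_1'=m_1$ and
\begin{equation}\label{eq:mom}
\ell_nm_2'=m_2+2\E[Tf]m_1',\qquad
\ell_nm_3'=m_3+3\E[T^2f]m_1'+3\E[Tf]m_2'.
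\end{equation}
Since $f/T$ decreases in $T$, Chebyshev's correlation inequality under the size-biased law of $T$ gives $\E[T^kf]\leq d\,m_{k+1}/m_1$.

a. We obtain $m_2'\leq m_2(1+d)/\ell_n^2\leq m_2/\ell_n^3$, that is, $v_n\leq v_{n-1}$. The bound on $g_n$ follows from $1-e^{-y}\geq y-y^2/2$. From $1-e^{-y}\geq y/(1+y)$ and Jensen's inequality under the size-biased law,
\[
1-L_{n-1}(s)\geq\frac{sm_1}{1+sm_2/m_1}.
\]
Hence $U_{n-1}(s)\leq p/s+2v_{n-1}/p$.

b. Since $1+3d/\ell_n\leq\ell_n^{-3}$, \eqref{eq:mom} gives $\ell_n^4m_3'\leq m_3+3d\,m_2^2/m_1$. Therefore
\[
p_n^4m_3'\leq p^4m_3+12\sigma^2\frac dp\leq p^4m_3+12\sigma^2\Big(\frac1{p_n}-\frac1{p_{n-1}}\Big).
\]
Summing, $\E T_n^3\leq\tau/p_n^5$ with $\tau=\E T_0^3+12\sigma^2$. From $1-e^{-y}\leq y-y^2/2+y^3/6$ we get $g_n(s)\geq v_nx-\tau x^2/6$. This gives the first bound with $x_0=3\sigma/(2\tau)$. The second follows from the first for $x\leq x_0$, and then from monotonicity for $x>x_0$.

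c. Put $v=v_{n-1}$, $h=\mu_n/p$ and $x=\mu_n/p^2$, so that $d\leq h\leq x$. By \eqref{eq:mom},
\[
v_n=\ell_n^2v+\ell_np^2\E[Tf].
\]
In particular $v-v_n\leq2\sigma h$. Also $\E[Tf]\geq\mu_nm_2-\mu_n^2m_3/2$, whence
\[
v_n\geq(\ell_n^2+2\ell_nd)v-\tfrac12\tau hx=v-d^2v-\tfrac12\tau hx.
\]
Thus $v-v_n\leq h\min\{2\sigma,(\sigma+\tau/2)x\}$. By part b this is at most a constant times $h(1-b_n)=\Delta_n/p$.
\end{proof}

For lower bounds we must allow for allocations that spend idle capacity on reducing $v_n$. The following potential accounts for this. Assuming $\E T_0^3<\infty$, let $K=\max\{64C_1^2,16/x_0,16\sigma\}$, and for $\alpha>0$ define
\[
F(u)=\int_0^u\Big(1-\sqrt{K/t}\Big)^+\frac{dt}t,\qquad
\psi(v)=\Big(\frac{2v}\sigma-1\Big)^+,\qquad
\Phi_n=\psi(v_n)F\Big(\frac{p_n}\alpha\Big).
\]
Then $F=0$ on $(0,K]$, and with $C_2=2+\log K$,
\begin{equation}\label{eq:F}
\log u-C_2\leq F(u)\leq(\log u)^+.
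\end{equation}

\begin{lemma}\label{lem:pot}
Suppose $\E T_0^3<\infty$. For every allocation, every $\alpha>0$ and every $n\geq1$:
\begin{enumerate}
\item $2(\Phi_{n-1}-\Phi_n)\leq\alpha b_n+\Delta_n/(\sigma\alpha)$.
\item If $\mu_n\geq\alpha p_{n-1}$, then $\Phi_{n-1}-\Phi_n\leq\Delta_n/(\sigma\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\Phi_{n-1}>0$. With $p=p_{n-1}$, this means $v:=v_{n-1}>\sigma/2$ and $u:=p/\alpha>K$. Put
\[
\eta=\sqrt{K/u},\qquad x=\frac{\mu_n}{p^2},\qquad \xi=\frac{\mu_n}{\alpha p}=ux,\qquad D=\frac{\Delta_n}{\sigma\alpha^2}=\frac{u\xi(1-b_n)}\sigma.
\]
Jensen's inequality gives $\log(1/\ell_n)\leq\mu_n/p=\alpha\xi$, so $F(u)-F(\ell_nu)\leq(1-\eta)\alpha\xi$. Lemma \ref{lem:mom}c and $F(u)\leq\sqrt u$ give
\[
\big(\psi(v)-\psi(v_n)\big)F(\ell_nu)\leq\frac{2C_1\alpha D}{\sqrt u}\leq\frac{\alpha\eta D}4.
\]
Therefore
\[
\frac{\Phi_{n-1}-\Phi_n}\alpha\leq R+\frac{\eta D}4,\qquad R:=(1-\eta)\psi(v)\xi.
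\]
Let $D'=(1-\eta/2)D$. It suffices to prove that $2R\leq b_n+D'$, and that $R\leq D'$ when $\xi\geq1$. Note that $\psi(v)\leq v/\sigma\leq1$.

If $\xi\geq16$, Lemma \ref{lem:mom}b gives $D\geq\frac\xi4\min\{\xi,ux_0\}\geq4\xi$. So $D'\geq2\xi\geq2R$, and both claims hold.

If $\xi<16$, then $x\leq16\eta/K$. Parts a and b of Lemma \ref{lem:mom} give $b_n\geq1-\sigma x\geq1-\eta$ and $1-b_n\geq vx(1-\eta/2)$. Hence $D'\geq(1-\eta)\psi(v)\xi^2$. This is at least $R$ when $\xi\geq1$, and
\[
b_n+D'\geq(1-\eta)\psi(v)(1+\xi^2)\geq2R.\qedhere
\]
\end{proof}

We can now show that a geometric allocation needs a spare capacity of about $\sigma\alpha\log(1/\alpha)$.

\begin{theorem}\label{thm:geo}
${}$
\begin{enumerate}
\item If $\E T_0^2<\infty$ and $\sigma\alpha\big(\log\frac1\alpha+240\big)\leq\eps\leq1$, the geometric allocation with parameter $\alpha$ has $\E S\leq\frac1\alpha\log\frac1\alpha$.
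\item If $\E T_0^3<\infty$ and $\sigma\alpha\big(\log\frac1\alpha-C_2\big)>\eps$, this allocation is infeasible and has $\E S=\infty$.
\item $V<\infty$ for every inter-arrival distribution and every $\mu>1$.
\end{enumerate}
\end{theorem}

\begin{proof}
a. The hypothesis gives $\sigma\alpha\leq1/240$ and $\alpha\leq1/120$. Let $m$ be the first index with $p_m\leq r_m/8$ or $r_m\leq128\sigma\alpha$. Then $1\leq m<\infty$. From $2e^{-\alpha(m-1)}\geq r_{m-1}>64\alpha$ we get
\begin{equation}\label{eq:m}
\alpha m\leq\log(1/\alpha)-1.
\end{equation}
For $0<y\leq8$ we have $y^2\leq1+72(1-1/y)^+$. So for $0\leq n<m$, Lemma \ref{lem:mom}a gives
\[
\Delta_{n+1}\leq\sigma\alpha^2(r_n/p_n)^2\leq\sigma\alpha^2\min\{64,\ 1+72e_n^+/r_n\}.
\]
With $j=m-1-n$, the first of these bounds yields
\[
e_n\leq r_{m-1}+64\sigma\alpha^2j\leq r_{m-1}(1+\alpha j/2).
\]
Hence
\[
\sum_{n<m}\frac{e_n^+}{r_n}\leq\sum_{j\geq0}\Big(1+\frac{\alpha j}2\Big)(1-\alpha)^j\leq\frac3{2\alpha}.
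\]
The second bound now gives $\eps-e_m\leq\sigma\alpha(\alpha m+108)$. By \eqref{eq:m} and the hypothesis, $r_m>e_m>128\sigma\alpha$. The definition of $m$ therefore forces $p_m\leq r_m/8$. Moreover,
\[
p_m\geq p_{m-1}-\mu_m\geq r_{m-1}(1/8-\alpha)\geq8\sigma\alpha.
\]
By Lemma \ref{lem:mom}a we may use Lemma \ref{lem:prop}c with $a=2\sigma/p_m$, $c=1$ and $\beta=1-\alpha$. Its condition holds, because each term on the left is at most $1/(4\alpha)$ and the right side is at least $1/(2\alpha)$. Thus $\E S\leq m+1/(4\alpha)$, and \eqref{eq:m} finishes the proof.

b. If the allocation is feasible, then $\mu_n=\alpha r_{n-1}\geq\alpha p_{n-1}$ for all $n$, $\sum_n\Delta_n=\eps$, and $\Phi_n=0$ eventually. Summing Lemma \ref{lem:pot}b gives $\eps\geq\sigma\alpha F(1/\alpha)$, which contradicts \eqref{eq:F} and the hypothesis. The delay is then infinite by Lemma \ref{lem:basic}b.

c. Choose $t$ with $\mu\,\E\min\{T_0,t\}>1$. After a change of time unit, part a with a small $\alpha$ gives a non-increasing sequence, with sum at most $\mu$, that has finite delay for the inter-arrival time $\min\{T_0,t\}$. Give any unused capacity to the first server and return to $T_0$, whose transform is smaller. By Lemma \ref{lem:basic}c the delay stays finite.
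\end{proof}

\begin{remark}\label{rem:sqrt}
The geometric allocation with ratio $\sqrt\rho$ has $\alpha=1-\sqrt\rho\sim\eps/2$. If $\E T_0^3<\infty$, and in particular for Poisson arrivals, part b shows that its expected delay is infinite for all $\rho$ sufficiently close to one.
\end{remark}

\section{Optimization and approximation}\label{sec:opt}

We now prove the tail law for the original problem. No moment of $T_0$ beyond the first is assumed.

\begin{theorem}\label{thm:tail}
For every inter-arrival distribution and every $\mu>1$, there is an allocation with $\E S=V<\infty$. For every such allocation the limit $\ell=\lim\ell_n$ exists and lies in $(0,1)$, and there are $M,P\in(0,\infty)$ such that
\[
\mu_n=M\ell^{n/2}\big(1+O(n\ell^{n/4})\big),\qquad
p_n=P\ell^n\big(1+O(n^2\ell^{n/2})\big),\qquad n\to\infty.
\]
The constants may depend on $T_0$, $\mu$ and the allocation.
\end{theorem}

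\begin{proof}
We first prove existence. We then compare the optimal tail with a geometric one, with an error governed by the convergence of $A_n$. Finally we estimate the speed of that convergence.

\medskip\noindent\textbf{Step 1: Existence.}
By Theorem \ref{thm:geo}c, $V<\infty$. Lemma \ref{lem:basic}a,b gives $\E S\geq p_{n-1}/\mu_n\geq L_0(\mu)^{n-1}/\mu_n$. So along a minimizing sequence of allocations each coordinate stays away from zero. A subsequence converges coordinatewise to a positive non-increasing sequence with sum at most $\mu$. Each $b_n$ is continuous in $\mu_1,\dots,\mu_n$, so by Fatou's lemma the limit has delay at most $V$. Adding any missing capacity to $\mu_1$ gives an optimal allocation, by Lemma \ref{lem:basic}c.

\medskip\noindent\textbf{Step 2: Comparison with a geometric tail.}
Fix an optimal allocation. Let $A$ and $\ell$ be as in Proposition \ref{prop:limit}, and put
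\[
\delta_n=\frac{p_n}{r_n}+\sup_{k\geq n}|A_k-A|,\qquad G=\frac{1+\sqrt\ell}{1-\sqrt\ell}.
\]
Then $\delta_n\to0$, and $\ell_k=\ell+O(\delta_n)$ uniformly in $k>n$. Define $\beta_n\in(0,1)$ by
\[
\frac1{1-\beta_n^2}=A+(1+8c_0A)\delta_n,
\]
so that $\beta_n=\sqrt\ell+O(\delta_n)$. Replace the rates beyond server $n$ by the geometric sequence with sum $r_n$ and ratio $\beta_n$. For large $n$ we have $(1+\beta_n)/(1-\beta_n)\leq4/(1-\beta_n^2)\leq8A$. By \eqref{eq:A}, Lemma \ref{lem:prop}c therefore applies with $m=n$, $a=A_n$ and $c=c_0$. The new tail contributes at most $(p_n/r_n)(G+O(\delta_n))$ to the delay, and $b_1,\dots,b_n$ are unchanged. By Lemma \ref{lem:basic}d, sorting the new sequence gives an allocation with no larger delay. Optimality thus implies, for the original allocation,
\begin{equation}\label{eq:tailcost}
\sum_{k>n}b_k\leq\frac{p_n}{r_n}\big(G+O(\delta_n)\big).
\end{equation}
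Since $q_k=p_n(1-\ell_k)\prod_{n<i<k}\ell_i$, comparison with geometric series gives
\[
Q_n:=\sum_{k>n}\sqrt{q_k}=\sqrt{p_n}\big(\sqrt G+O(\delta_n)\big).
\]
Expanding the square and using \eqref{eq:tailcost},
\begin{equation}\label{eq:CS}
0\leq\sum_{k>n}\frac1{\mu_k}\Big(\sqrt{q_k}-\frac{\mu_k}{r_n}Q_n\Big)^2=\sum_{k>n}b_k-\frac{Q_n^2}{r_n}=O\Big(\delta_n\frac{p_n}{r_n}\Big).
\end{equation}
Keep only the term $k=n+1$ and use $\mu_{n+1}\leq r_n$. This gives
\begin{equation}\label{eq:ratio}
1-\frac{r_{n+1}}{r_n}=\frac{\mu_{n+1}}{r_n}=\frac{\sqrt{q_{n+1}}}{Q_n}+O(\sqrt{\delta_n})=1-\sqrt\ell+O(\sqrt{\delta_n}).
\end{equation}
As $p_n=\ell^{n+o(n)}$, it follows that $r_n$, $\mu_n$ and $b_n$ are all of the form $\ell^{n/2+o(n)}$.

\medskip\noindent\textbf{Step 3: Speed of convergence.}
Define
\[
W_n(s)=A_n-U_n(s),\qquad H_n=\sup_{s>0}\frac{W_n(s)^+}s,\qquad\gamma_n=(1-\ell_n)A_{n-1}.
\]
Then $H_0=0$ and $\gamma_n\to1$. We have $A_{n-1}-A_n=\gamma_n-1=(1-\ell_n)W_{n-1}(\mu_n)$, so by \eqref{eq:A},
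\begin{equation}\label{eq:inc}
|A_n-A_{n-1}|=|\gamma_n-1|\leq c_0b_n+H_{n-1}\mu_n.
\end{equation}
With $\theta=L_{n-1}(s+\mu_n)$, equation \eqref{eq:U} yields
\begin{align*}
W_n(s)&=\theta W_{n-1}(s)+(\ell_n-\theta)A_{n-1}\\
&=\theta W_{n-1}(s)+(1-\theta)\gamma_n\big(U_{n-1}(\mu_n)-U_{n-1}(\mu_n+s)\big).
\end{align*}
For any $t\in(0,1)$, convexity and \eqref{eq:A} give
\[
\frac{U_{n-1}(\mu_n)-U_{n-1}(\mu_n+s)}s\leq\frac{U_{n-1}(t\mu_n)-U_{n-1}(\mu_n)}{(1-t)\mu_n}\leq\frac1{1-t}\Big(H_{n-1}+\frac{c_0p_{n-1}}{t\mu_n^2}\Big).
\]
Consequently
\begin{equation}\label{eq:H}
H_n\leq\frac{\max\{1,\gamma_n\}}{1-t}\Big(H_{n-1}+\frac{c_0p_{n-1}}{t\mu_n^2}\Big).
\end{equation}

By Step 2, $p_{n-1}/\mu_n^2=e^{o(n)}$. So \eqref{eq:H} gives $\limsup H_n^{1/n}\leq1/(1-t)$ for every fixed $t$, that is, $H_n\leq e^{o(n)}$. Then \eqref{eq:inc} gives $\delta_n\leq\ell^{n/2+o(n)}$. Hence the errors in $\ell_{n+1}=\ell+O(\delta_n)$ and in \eqref{eq:ratio} are summable, and $p_n/\ell^n$, $r_n/\ell^{n/2}$ and $\mu_n/\ell^{n/2}$ have finite positive limits.

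It follows that $p_{n-1}/\mu_n^2$ is bounded. Also $\prod_n\max\{1,\gamma_n\}<\infty$, by \eqref{eq:inc}. Taking $t=1/(n+1)$ in \eqref{eq:H} gives
\[
\frac{H_n}{n+1}\leq\max\{1,\gamma_n\}\Big(\frac{H_{n-1}}n+O(1)\Big).
\]
Thus $H_n=O(n^2)$, and $\delta_n=O(n^2\ell^{n/2})$ by \eqref{eq:inc}. Summing the errors in $\ell_{k+1}=\ell+O(\delta_k)$ and in \eqref{eq:ratio} over $k\geq n$ gives the stated estimates.
\end{proof}

\subsection{Approximate solution}

The numerical method of \cite{HR} uses finitely many free rates followed by a geometric tail. Part a below shows that little is lost by restricting to sequences of that shape. Part b explains, in light traffic, the observation in \cite{HR} that $\ell$ is slightly above $\rho$ for Poisson arrivals.

\begin{proposition}\label{prop:approx}
Consider an optimal allocation.
\begin{enumerate}
\item Replacing its rates beyond server $n$ by a suitable geometric sequence with the same sum gives a delay of $V+O(n^2\ell^n)$.
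\item For Poisson arrivals $\ell\geq\rho$, and $\ell\leq\rho/(1-\sqrt\rho)^2$ when $\rho<1/4$.
\end{enumerate}
\end{proposition}

\begin{proof}
a. Use the tail of Step 2 above. By \eqref{eq:CS} the original tail contributes at least $Q_n^2/r_n$, so the increase is $O(\delta_np_n/r_n)=O(n^2\ell^n)$.

b. Here $U_0(s)=1+1/s$. The lower bound is Proposition \ref{prop:limit}b with $m=0$ and $z=1-\rho$. For the upper bound take $m=0$, $a=c=1$ and $\beta=\sqrt\rho/(1-\sqrt\rho)$. The condition of Lemma \ref{lem:prop}c holds with equality, so $1+V\leq1/(1-\beta^2)$. Lemma \ref{lem:prop}b gives $1/(1-\ell)\leq1+V$, and hence $\ell\leq\beta^2$.
\end{proof}

\section{Heavy-traffic analysis}\label{sec:heavy}

In this section the law of $T_0$ is fixed and $\eps\downarrow0$. All constants depend only on that law, and $C$ may change from line to line. Put
\[
\Lambda=\log\frac1\eps+\log\log\frac1\eps,\qquad\text{and, if $\sigma<\infty$,}\quad\alpha_\eps=\frac\eps{\sigma\Lambda}.
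\]

\begin{theorem}\label{thm:heavy}
${}$
\begin{enumerate}
\item If $\E T_0^3<\infty$, then $V=\frac\sigma\eps\big(\Lambda+O(1)\big)^2$.
\item For every inter-arrival distribution, $\eps V/\log^2(1/\eps)\to\sigma\in[\frac12,\infty]$.
\item If $\E T_0^2<\infty$ and $C_3=241+\log\sigma$, the geometric allocation with parameter $\eps/(\sigma(\Lambda+C_3))$ has $\E S\leq\frac\sigma\eps(\Lambda+C_3)^2$ for small $\eps$. In particular $\E S/V\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the parameter $\alpha$ in part c we have $\log(1/\alpha)=\Lambda+\log\sigma+o(1)$. So $\log(1/\alpha)+240\leq\Lambda+C_3$ for small $\eps$, and Theorem \ref{thm:geo}a gives the bound in part c. This also gives the upper bounds in parts a and b.

Let $\E T_0^3<\infty$. An allocation with finite delay is feasible. Summing Lemma \ref{lem:pot}a and using \eqref{eq:F}, we get for every $\alpha>0$
\[
\alpha\,\E S+\frac\eps{\sigma\alpha}\geq2\log\frac1\alpha-2C_2.
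\]
Take $\alpha=\alpha_\eps$. Then $\eps/(\sigma\alpha)=\Lambda$ and $\log(1/\alpha)=\Lambda+O(1)$, so $V\geq\frac\sigma\eps\Lambda(\Lambda-C)$. This proves part a.

It remains to prove the lower bound in part b for unbounded $T_0$. Let $T^{(t)}$ equal $T_0$ on $\{T_0\leq t\}$ and $\E(T_0\mid T_0>t)$ otherwise. This variable is bounded and has mean one. By Jensen's inequality its transform is at most $L_0$. By Lemma \ref{lem:basic}c and part a,
\[
\liminf_{\eps\downarrow0}\frac{\eps V}{\log^2(1/\eps)}\geq\tfrac12\E\big[(T^{(t)})^2\big]\geq\tfrac12\E[T_0^2;\,T_0\leq t].
\]
Let $t\to\infty$. The last assertion of part c follows from part b.
\end{proof}

The two bounds are close enough to describe the optimizer as well. Part a below gives the order of $1-\ell$ in Theorem \ref{thm:tail}. Part b shows that, on a logarithmic scale, the remaining capacity decays geometrically well before the tail. Such behaviour was observed numerically in \cite{HR}.

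\begin{theorem}\label{thm:shape}
Suppose $\E T_0^3<\infty$. There is a constant $C$ such that, for all small $\eps$, every optimal allocation satisfies:
\begin{enumerate}
\item $\alpha_\eps/C\leq1-\ell\leq C\alpha_\eps$.
\item $|\log r_n+\alpha_\eps n|\leq C\sqrt{1+\alpha_\eps n}$ for every $n$ with $r_n\geq\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\alpha=\alpha_\eps$ and $u_n=p_n/\alpha$. By Lemma \ref{lem:pot}a and Theorem \ref{thm:heavy}a,
\begin{equation}\label{eq:w}
w_k:=\alpha b_k+\frac{\Delta_k}{\sigma\alpha}-2(\Phi_{k-1}-\Phi_k)\geq0,\qquad
\sum_{k\geq1}w_k=\alpha V+\Lambda-2\Phi_0\leq C.
\end{equation}
Summing over $k>n$ gives, whenever $u_n\geq1$,
\begin{equation}\label{eq:rest}
\alpha\sum_{k>n}b_k+\frac{e_n}{\sigma\alpha}\leq2\log u_n+C.
\end{equation}
For such $n$ and for $j\geq0$, consider the indices $k\leq n$ with $2^jp_n\leq p_{k-1}<2^{j+1}p_n$. If $i$ is the first of them, their $\Delta_k$ sum to at most $e_{i-1}\leq C\alpha(1+j+\log u_n)$. Summing over $j$,
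\[
\frac{e_n}{p_n}+\sum_{k\leq n}\frac{\Delta_k}{p_{k-1}}\leq C\,\frac{1+\log u_n}{u_n}.
\]
Fix a constant $B\geq2$ so large that the right side is at most $\min\{1,\sigma x_0/4,\sigma/(2C_1)\}$ when $u_n\geq B$. Let $m$ be the last index with $u_m\geq B$, which exists for small $\eps$. By induction using Lemma \ref{lem:mom}c, for all $n\leq m$ we have $v_n\geq\sigma/2$ and $\sigma-v_n\leq C(1+\log u_n)/u_n$. Hence
\begin{equation}\label{eq:body}
\Phi_n\geq\log u_n-C,\qquad p_n\leq r_n\leq2p_n\qquad(n\leq m).
\end{equation}
Lemma \ref{lem:basic}a gives $u_m\leq B/L_0(2)$. So $r_m\leq C\alpha$, and by \eqref{eq:rest}, $e_m\leq C\alpha$ and $\sum_{k>m}b_k\leq C/\alpha$.

a. Lemma \ref{lem:prop}b with $a=2\sigma/p_m$ and $c=1$ gives $1/(1-\ell)\leq C/\alpha$. For the other direction let $z=4e_m/\sigma$, which lies in $(0,1)$ for small $\eps$. By Lemma \ref{lem:mom}b and the choice of $B$,
\[
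g_m(zr_m)\geq\min\Big\{\frac{e_mr_m}{p_m^2},\frac{\sigma x_0}4\Big\}\geq\frac{e_m}{r_m}=1-\frac{p_m}{r_m}.
\]
This says that $1-L_m(zr_m)\leq z$. Proposition \ref{prop:limit}b gives $1-\ell\leq z\leq C\alpha$.

b. Since $r_m\leq C\alpha<\eps$ for small $\eps$, we need only consider $n\leq m$. Put
\[
t=\log\frac1{p_n},\qquad X=\alpha\sum_{k\leq n}b_k,\qquad Y=\frac1{\sigma\alpha}\sum_{k\leq n}\Delta_k.
\]
By \eqref{eq:F}, \eqref{eq:w} and \eqref{eq:body}, $X+Y\leq2t+C$. For $\kappa\in[1/2,2]$, apply Lemma \ref{lem:pot}a with $\kappa\alpha$ in place of $\alpha$ and sum over $k\leq n$. By \eqref{eq:F} this gives $\kappa X+Y/\kappa\geq2t-C$. Eliminating $Y$,
\[
(\kappa^2-1)X\geq2(\kappa-1)t-C.
\]
The two choices $\kappa=1\pm1/(2\sqrt{1+t})$ give $|X-t|\leq C\sqrt{1+t}$.

By Lemma \ref{lem:mom}a, $1/b_k=\mu_kU_{k-1}(\mu_k)/p_{k-1}\leq1+2\sigma\mu_k/p_{k-1}^2$. Therefore
\[
1-b_k\leq\frac{2\sigma q_k}{p_{k-1}^2}\leq2\sigma\Big(\frac1{p_k}-\frac1{p_{k-1}}\Big),
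\]
and $0\leq\alpha n-X\leq2\sigma/B$. So $|\alpha n-t|\leq C\sqrt{1+t}$, which implies $|\alpha n-t|\leq C\sqrt{1+\alpha n}$. Finally, $|\log r_n+t|\leq\log2$ by \eqref{eq:body}.
\end{proof}

\section{Discussion}\label{sec:discussion}

The square-root law found in \cite{HR} for fixed blocking probabilities holds for the true optimizer, at every load below one and for every renewal input. Replacing $\ell$ by $\rho$ for Poisson arrivals is justified in light traffic by Proposition \ref{prop:approx}b. In heavy traffic it is not: $(1-\ell)/(1-\rho)\to0$ by Theorem \ref{thm:shape}a, and the resulting allocation is unstable by Remark \ref{rem:sqrt}.

Good geometric allocations lie close to instability. Under a finite third moment, the parameter in Theorem \ref{thm:heavy}c is asymptotically optimal. Yet by Theorem \ref{thm:geo}b, multiplying it by $1+C/\log(1/\eps)$, for a large enough constant $C$, makes the delay infinite when $\eps$ is small.

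We have not shown that the optimal allocation is unique, or that the error terms in Theorem \ref{thm:tail} are sharp. It also remains open whether the bounded term in Theorem \ref{thm:heavy}a and the ratio $(1-\ell)/\alpha_\eps$ converge as $\eps\downarrow0$.

\end{document}
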